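\documentclass{article}
\usepackage{amsmath,amssymb,xspace,fullpage}

\newcommand{\push}{{\sc Push}\xspace}
\newcommand{\pull}{{\sc Pull}\xspace}
\newcommand{\pp}{{\sc Push\&Pull}\xspace}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\square$\smallbreak}

\begin{document}

\title{Rumor Spreading with Buffers:\\ Pulling Takes $\Theta(\log^{4/3}n)$ Rounds on the Complete Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the buffer model of Kowalski and Thraves Caro, each node reads one message per round from an unbounded FIFO buffer, which is initially empty. Overloaded nodes are known to make rumor spreading slow in this model. We ask how fast it is on the best connected networks. If simultaneous arrivals are ordered at random, we prove that \pull and \pp both take $((81\pi/512)^{1/3}+o(1))(\ln n)^{4/3}$ rounds on the complete graph. We also prove that both need $\Omega(\log^{4/3}n)$ rounds on every regular graph. Irregular graphs can be faster. For graphs obtained by blowing up a fixed connected graph in fixed proportions, exactly four spreading times occur: $\Theta(\log n)$, $\Theta(\log^{6/5}n)$, $\Theta(\log^{4/3}n)$ and $\exp(\Theta(\sqrt{\log n}))$. The loads at the ends of the edges determine which one applies.
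\\

\noindent{\bf Keywords:} Randomized rumor spreading, FIFO buffers, critical queues, renewal inequalities.
\end{abstract}

\section{Introduction}\label{sec:intro}

A rumor known to one node of a network has to reach all the others. In the \push protocol, each informed node sends it to a random neighbor in every round. In \pull, each uninformed node asks a random neighbor for it, and \pp does both \cite{Demers}. The basic fact about these protocols is that all three inform the complete graph $K_n$ in $\Theta(\log n)$ rounds.

The classical analysis lets a node handle any number of messages at once. Kowalski and Thraves Caro \cite{KT} instead place incoming messages in a FIFO buffer, from which one message is read per round. They show that this does not affect \push, while \pull becomes exponentially slow on a chain of stars. The cause is the \emph{load} $E_v=\sum_{u\in N(v)}1/\deg(u)$, the expected number of requests that $v$ receives per round while its neighbors are uninformed. If $E_v>1$, the backlog at $v$ grows linearly.

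This leaves a question at the other extreme: \emph{does logarithmic spreading survive when no node is overloaded?} In a regular graph every load equals $1$, so a typical buffer holds about $\sqrt t$ messages in round $t$. Some buffers are much shorter, however, and a well connected graph offers the rumor many routes through them.

\paragraph{Our contributions.}
The answer is no, and we determine the loss. The following results hold for both \pull and \pp, in synchronous rounds, with unbounded and initially empty FIFO buffers in which simultaneous arrivals are ordered uniformly at random. The time bounds hold with high probability and in expectation, for every source.
\begin{itemize}
\item On every regular graph, the expected number of informed nodes after $t$ rounds is at most $\exp(Ct^{3/4})$, where $C$ is an absolute constant. Hence spreading takes $\Omega(\log^{4/3}n)$ rounds (Theorem~\ref{thm:regular}).
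\item On $K_n$, spreading takes $(\kappa+o(1))(\ln n)^{4/3}$ rounds, where $\kappa=(81\pi/512)^{1/3}\approx0.792$ (Theorem~\ref{thm:complete}). Thus adding pushes to \pull does not even change the leading constant, and adding pulls to \push slows it by an unbounded factor.
\item On any blow-up of a fixed connected graph in fixed proportions, the time is $\Theta(\log n)$, $\Theta(\log^{6/5}n)$, $\Theta(\log^{4/3}n)$ or $\exp(\Theta(\sqrt{\log n}))$, according to a simple rule on the loads (Theorem~\ref{thm:block}). All four cases occur. In particular, some graphs with overloaded nodes are faster than all regular graphs. On the other hand, the time on the complete bipartite graph $K_{N,2N}$ is not polylogarithmic.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:regular} treats regular graphs. Section~\ref{sec:renewal} reduces the process on blow-ups to renewal inequalities, which Section~\ref{sec:times} solves. Section~\ref{sec:conclusions} lists open questions.

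\section{Related work}\label{sec:related}

Without buffers, \push informs $K_n$ in about $\log_2n+\ln n$ rounds \cite{FG,Pittel} and \pp in about $\log_3n$ rounds \cite{Karp}. Doerr and Kostrygin \cite{DK} give the expected times of all three protocols up to additive constants.

With buffers, the bound stated in \cite{KT} for \pull on $\Delta$-regular graphs of diameter $D$ is $O(D^2\Delta\log\Delta)$, which is $O(n\log n)$ on $K_n$. That paper defines \pp but does not analyze it. Kiwi and Thraves Caro \cite{Kiwi} also show that FIFO queues can cause very long spreading times; our account of their work relies on its abstract and on the description in \cite{DK}. We know of no earlier superlogarithmic lower bound for $K_n$ in this model.

Another way to limit a node is to let it serve one request per round and drop the rest. This was studied by Daum, Kuhn and Maus \cite{DKM} and by Ghaffari and Newport \cite{GN}. Under that rule \pull informs $K_n$ in $\log_{2-1/e}n+\log_2\ln n+O(1)$ expected rounds \cite{DK}. By Theorem~\ref{thm:complete}, storing the excess requests is asymptotically worse than dropping them, even on $K_n$.

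Several of our tools are standard. Approximating an epidemic by a branching process while controlling repeated contacts is classical; see Ball and Donnelly \cite{BD}. Our growth rates come from a time-dependent form of the equation for the Malthusian parameter \cite{Jagers}. A reproduction rate that grows polynomially with age also appears, for geometric reasons, in Aldous's gossip process \cite{CD}. We use Nagaev's estimate for the maximum of a random walk \cite{Nagaev} and negative association \cite{DR}, both stated below.

\section{Model}\label{sec:model}

The network is a connected graph with $n\ge3$ nodes, and $L=\ln n$. Initially all buffers are empty and only the \emph{source} is informed. The letters $c,C$ denote positive constants whose values may change between occurrences.

\paragraph{Rounds and buffers.}
In round $t=1,2,\dots$, each node first reads and removes the oldest message in its buffer, if there is one. It becomes \emph{informed} when it reads the rumor. It then sends at most one message. At the end of the round the messages are appended to the buffers of their recipients. Ties are broken by a uniformly random order of the recipient's neighbors, drawn independently for every recipient and round.

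\paragraph{Protocols.}
For every node $v$ and round $t$, let $\chi_v(t)$ be an independent uniformly random neighbor of $v$. We say that $v$ \emph{calls} $\chi_v(t)$, whether or not it uses this choice. An uninformed node discards any request it has read and sends a request to $\chi_v(t)$. An informed node that has just read a request \emph{answers} it by sending the rumor to the requester. Any other informed node is silent in \pull, and \emph{pushes} the rumor to $\chi_v(t)$ in \pp. All statements and proofs apply to both protocols.

\paragraph{Objective function.}
Let $T$ be the first round in which all nodes are informed. Node $v$ is \emph{reached} in the first round $a_v$ in which the rumor is sent to it, with $a_v=0$ for the source. In the terms of \cite{KT}, a reached node is informed or nearly-informed. Let $m(t)$ be the number of nodes reached by round $t$. Each node sends at most one message per round, so $m(t)\le2^t$. \emph{With high probability} (w.h.p.) means with probability $1-O(\exp(-L^{3/5}))$.

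\paragraph{Queues.}
The \emph{queue} of an arrival sequence $X(1),X(2),\dots$ is given by $Q(0)=0$ and $Q(t)=(Q(t-1)-1)^++X(t)$. By induction,
\begin{equation}\label{eq:max}
Q(t)=1+\max_{1\le s\le t}\sum_{r=s}^t(X(r)-1)\qquad(t\ge1).
\end{equation}
Adding $k$ arrivals increases $Q(t)$ by an amount between $0$ and $k$. Also, $t+Q(t)$ is nondecreasing.

The length $B_v(t)$ of the buffer of $v$ after round $t$ is the queue of the messages sent to $v$. A message sent to $v$ in round $t$ is read in a round belonging to
\begin{equation}\label{eq:fifo}
\bigl[\,t+\max\{1,B_v(t-1)\},\ t+B_v(t)\,\bigr].
\end{equation}
Let $Q_v$ be the queue of the \emph{calls} to $v$, and let $R_v(t)\le t$ be the number of answers sent to $v$ by round $t$. Then
\begin{equation}\label{eq:BQR}
B_v(t)\le Q_v(t)+R_v(t).
\end{equation}

\paragraph{Probabilistic tools.}
Let $S_k$ be a random walk with i.i.d.\ centered steps of variance $\nu>0$, and let $\Phi$ be the standard normal distribution function. Nagaev \cite{Nagaev} proved that
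\[
\sup_{x\ge0}\Bigl|\P\bigl(\max_{1\le k\le t}S_k\le x\bigr)-\bigl(2\Phi(x/\sqrt{\nu t})-1\bigr)\Bigr|\le C/\sqrt t,
\]
where $C$ depends only on an upper bound for $\E|S_1|^3/\nu^{3/2}$. Suppose the arrivals are i.i.d.\ with law ${\rm Poisson}(1)$ or ${\rm Bin}(\Delta,1/\Delta)$, $\Delta\ge2$. Their variance $\nu$ lies in $[1/2,1]$, and \eqref{eq:max} gives
\begin{equation}\label{eq:nagaev}
\P(Q(t)\le x)=2\Phi(x/\sqrt{\nu t})-1+O(t^{-1/2})\qquad(x\ge0,\ t\ge1),
\end{equation}
with an absolute implied constant.

The indicators of the events $\{\chi_w(r)=v\}$ are negatively associated \cite{DR}. In particular, if some events are decreasing functions of pairwise disjoint sets of these indicators, the probability that all of them occur is at most the product of their probabilities.

We also use the Chernoff bound for adapted indicators: if their conditional means always sum to at most $\mu$, then their sum is $O(\mu+L)$ with probability at least $1-n^{-10}$.

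\section{Regular graphs: a universal lower bound}\label{sec:regular}

The exponent $4/3$ has a short heuristic explanation. Around round $t$, a fraction of about $g/\sqrt t$ of the buffers are shorter than $g$. A node with such a buffer reads the rumor within $g$ rounds and passes it to about $g$ nodes in the next $g$ rounds. The number of reached nodes therefore doubles on the time scale given by $g^2\approx\sqrt t$, that is, $g\approx t^{1/4}$. By round $t$ it has doubled about $t^{3/4}$ times.

The difficulty in a proof is that informed nodes stop sending requests, so the rumor can shorten the buffers ahead of it. We avoid this by looking at each buffer just before it is first disturbed.

\begin{lemma}\label{lem:path}
If $v$ is reached by round $t$, there are a simple path $v_0,\dots,v_k$ from the source to $v$, with $k\le t$, and rounds $1\le r_1\le\dots\le r_k\le t$ such that one of $v_{i-1},v_i$ calls the other in round $r_i$, and
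\[
r_{i+2}-r_i\ge\max\{1,Q_{v_i}(r_i-1)\}\qquad(1\le i\le k-2).
\]
\end{lemma}

\begin{proof}
For a node $w$ other than the source, let $b_w\le a_w$ be the first round in which an informed neighbor either calls $w$ or sends it an answer. Choose such a neighbor $u$ as the predecessor of $w$. For the source put $b_w=0$.

Before round $b_w$, the messages sent to $w$ correspond exactly to the calls to $w$, so $B_w(b_w-1)=Q_w(b_w-1)$. By \eqref{eq:fifo} and the monotonicity of $s+B_w(s)$, node $w$ is not informed before round
\begin{equation}\label{eq:wait}
b_w+\max\{1,Q_w(b_w-1)\}.
\end{equation}
The predecessor $u$ is informed in round $b_w$, so $b_u<b_w$. Moreover, there is a call between $u$ and $w$ in a round of $[b_u,b_w]$. Indeed, either $u$ calls $w$ in round $b_w$, or it answers a request of $w$. By the FIFO rule such a request was sent no earlier than round $a_u\ge b_u$.

Following predecessors from $v$ gives a simple path with $k\le t$ and $b_{v_{i-1}}\le r_i\le b_{v_i}$. Node $v_i$ is informed by round $b_{v_{i+1}}\le r_{i+2}$. The claim follows from \eqref{eq:wait}, since $r_i\le b_{v_i}$ and $s+Q_{v_i}(s)$ is nondecreasing.
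\end{proof}

\begin{theorem}\label{thm:regular}
There are absolute constants $C,c>0$ such that, on every connected regular graph with $n\ge3$ nodes, \pull and \pp satisfy $\E\,m(t)\le\exp(Ct^{3/4})$ for all $t\ge1$. Consequently $\P(T\le cL^{4/3})\le n^{-1/2}$. This holds for any rule for breaking ties.
\end{theorem}

\begin{proof}
Let $\Delta\ge2$ be the degree. Fix a path and rounds as in Lemma~\ref{lem:path}, and fix the direction of each of the $k$ calls. This prescribes values for $k$ variables $\chi_w(r)$. If two of the variables coincide, the prescriptions conflict. Otherwise they hold with probability $\Delta^{-k}$.

Let $\tilde Q_i\le Q_{v_i}(r_i-1)$ be the value obtained when these $k$ variables are ignored. The $\tilde Q_i$ are jointly independent of the ignored variables. Each node owns at most two of those variables. So, without any conditioning, the number $Z_i$ of them that equal $v_i$ has mean at most $2$, and $\P(Z_i\le3)\ge1/2$. Since $Q_{v_i}(r_i-1)\le\tilde Q_i+Z_i$, estimate \eqref{eq:nagaev} gives
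\[
\P(\tilde Q_i\le x)\le2\,\P\bigl(Q_{v_i}(r_i-1)\le x+3\bigr)\le C(x+1)/\sqrt{r_i}.
\]
(For $r_i=1$ the last bound is trivial.)

Suppose $\ell=k-2\ge1$. By negative association, the conditions of Lemma~\ref{lem:path} hold for the fixed data with probability at most
\[
\Delta^{-k}\prod_{i=1}^{\ell}\frac{C(r_{i+2}-r_i+1)}{\sqrt{r_i}}
\le\Delta^{-k}\Bigl(\frac{3Ct}{\ell}\Bigr)^{\ell}\prod_{i=1}^{\ell}r_i^{-1/2}.
\]
Here we used $\sum_{i\le\ell}(r_{i+2}-r_i+1)\le3t$ and the inequality of arithmetic and geometric means.

No value occurs more than twice among $r_1,\dots,r_\ell$, so this sequence has at least $\ell!/2^\ell$ distinct rearrangements. The sum of $\prod_{i\le\ell}r_i^{-1/2}$ over all such sequences is therefore at most $2^\ell(\sum_{r\le t}r^{-1/2})^\ell/\ell!\le(4\sqrt t)^\ell/\ell!$. There are at most $t^2$ choices for the last two rounds, $\Delta^k$ for the path and $2^k$ for the directions. Paths with $k\le2$ contribute at most $1+2t+4t^2\le7t^2$. Hence, with $C'=24C$,
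\[
\E\,m(t)\le7t^2\sum_{\ell\ge0}\frac{(C't^{3/2})^\ell}{(\ell!)^2}\le7t^2\exp\bigl(2\sqrt{C'}\,t^{3/4}\bigr).
\]
This proves the first claim. The second follows from $\P(T\le t)\le\E\,m(t)/n$.
\end{proof}

\section{Block graphs: reduction to renewal inequalities}\label{sec:renewal}

Fix a connected graph $H$ on $\{1,\dots,q\}$ with at least one edge, loops being allowed, and positive integers $\alpha_1,\dots,\alpha_q$. The associated \emph{block graph}, or blow-up, has classes $V_i$ of $\alpha_iN$ nodes. Distinct nodes of $V_i$ and $V_j$ are adjacent when $i\sim j$ in $H$. A single loop gives $K_n$. We let $N\to\infty$, and from now on constants may depend on $H$ and the $\alpha_i$. Put
\[
d_j=\sum_{l\sim j}\alpha_l,\qquad \mu_j=\alpha_j/d_j,\qquad E_i=\sum_{j\sim i}\mu_j.
\]
The nodes of $V_i$ have load $E_i+O(1/n)$. Class $i$ is \emph{light} if $E_i<1$, \emph{critical} if $E_i=1$ and \emph{heavy} if $E_i>1$.

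\subsection{A single buffer}

An \emph{isolated node} of class $i$ receives, independently for each round and each $j\sim i$, a ${\rm Poisson}(\mu_j)$ number of requests from class $j$. It also receives one copy of the rumor in round $a$; if $a=0$ it is informed from the start. It follows the protocol, and each push goes to class $j\sim i$ with probability $\alpha_j/d_i$. For $t>a$, let $K_{ij}(a,t)$ be the probability that it sends the rumor to class $j$ in round $t$. This does not depend on $n$, and it is zero unless $i\sim j$.

\begin{lemma}\label{lem:kernel}
Let $i\sim j$, $a\ge1$ and $g=t-a\ge1$.
\begin{itemize}
\item[(a)] $K_{ij}(a,t)\ge c$ if $t\ge Ca$, and also if $i$ is light and $g\ge2$.
\item[(b)] If $i$ is critical, then $K_{ij}(a,t)\le\sqrt{2/(\pi a)}\,(g+C)$. If moreover $g\le a^{1/3}$, then $K_{ij}(a,t)\ge\mu_j\sqrt{2/(\pi a)}\,(g-C)$.
\item[(c)] If $i$ is heavy and $g\le ca$, then $K_{ij}(a,t)\le Ce^{-ca}$.
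\end{itemize}
\end{lemma}

\begin{proof}
Let $Q$ be the queue of the requests. By \eqref{eq:fifo}, the rumor is read between rounds $a+Q(a-1)$ and $a+Q(a)+1$. If it is read before round $t$ and $Q(t-1)\ge1$, the node answers a request in round $t$. That request is from class $j$ with probability $\mu_j/E_i$, independently of $Q$. Thus
\begin{equation}\label{eq:sandwich}
\frac{\mu_j}{E_i}\,\P\bigl(Q(a)\le g-2,\ Q(t-1)\ge1\bigr)\le K_{ij}(a,t)\le\P(Q(a-1)\le g).
\end{equation}

(a) For $g\ge2$ the arrivals of round $t-1$ are independent of $Q(a)$, so the left side is at least $c\,\P(Q(a)\le g-2)$. If $t\ge Ca$, apply Markov's inequality with $\E Q(a)\le E_ia$. For light $i$, note that $\E Q(a)$ is nondecreasing by \eqref{eq:max}, while $\E Q(a+1)-\E Q(a)=E_i-\P(Q(a)\ge1)$. Hence $\P(Q(a)=0)\ge1-E_i$.

(b) Apply \eqref{eq:nagaev} with $\nu=1$ to both sides of \eqref{eq:sandwich}. Use $\P(Q(t-1)=0)=O(a^{-1/2})$ and the inequalities $z-z^3/6\le\sqrt{\pi/2}\,(2\Phi(z)-1)\le z$ for $z\ge0$. For the upper bound we may assume $a\ge2$ and $g\le2\sqrt a$, and then replacing $a-1$ by $a$ costs $O(1/a)$.

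(c) If $Q(a-1)\le ca$, at most $(1+c)a$ requests arrived in the first $a-1$ rounds. For $c<E_i-1$ this has exponentially small probability.
\end{proof}

\subsection{The growth phase}

Choose an integer horizon $h$ with $L^2\le h\le e^{\sqrt L}$. Let $\sigma$ be the first round with $m(\sigma)>n/h^{10}$, and put $\sigma'=\min\{\sigma,h\}$. Clearly $T\ge\sigma$. Let $y_j(t)$ be the number of nodes $v\in V_j$ with $a_v=t$.

\begin{lemma}\label{lem:renewal}
W.h.p., for all $j$ and $1\le t\le\sigma'$,
\begin{equation}\label{eq:upper}
y_j(t)\le h^8+\sum_i\sum_{0\le a<t}y_i(a)\bigl(K_{ij}(a,t)+h^{-4}\bigr).
\end{equation}
If $h=\lceil L^2\rceil$, then w.h.p.\ there are also numbers $0\le x_j(t)\le y_j(t)$ such that, for all $j$ and $L\le t\le\sigma'$,
\begin{equation}\label{eq:lower}
x_j(t)\ge1+\sum_i\sum_{L\le a<t}x_i(a)\bigl(K_{ij}(a,t)-h^{-4}\bigr)^+.
\end{equation}
\end{lemma}

\begin{proof}
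\emph{Step 1: exploration.} We consider only the calls of rounds $1,\dots,h$. To \emph{expose} $v$ is to reveal the calls made by $v$, the calls made to $v$, and the tie-breaking orders at $v$. In \emph{stage} $a=0,1,\dots,\sigma'-1$ we expose the nodes with $a_v=a$, one at a time in a fixed order.

This is well defined. The nodes still unexposed after stage $t-1$ send only requests up to round $t$, and their calls to exposed nodes are known. So the revealed data determine what the exposed nodes do up to round $t$, and hence which nodes are reached in round $t$.

There are at most $n/h^{10}$ exposures. We abort if one of them reveals more than $Ch$ calls. For large $C$ this has probability at most $ne^{-h}$.

A node is \emph{seen} if it is the source or an endpoint of a revealed call, so $O(n/h^9)$ nodes are ever seen. When exposing $v$, go through the newly revealed calls one by one. If the other endpoint $w$ has not been seen, it becomes a \emph{child} of $v$. Otherwise the call is a \emph{collision}, and both $v$ and $w$ are \emph{hit}.

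Given the past of the exploration, the unrevealed calls are independent, and each is uniform on the unexposed neighbors of its caller. Conditionally on the past, the exposure of $v\in V_i$ therefore has the following properties.
\begin{itemize}
\item[(i)] A given seen node other than $v$ is hit with probability $O(h/n)$. Two new calls have the same other endpoint with probability $O(h^2/n)$. Hence a collision occurs with probability $O(h^{-8})$.
\item[(ii)] For each round and each $j\sim i$, the number of new calls from $V_j$ to $v$ is a sum of $\alpha_jN(1-O(h^{-9}))$ independent indicators with means $(1+O(h^{-10}))/(d_jN)$. Jointly, these numbers are within total variation distance $O(h^{-8})$ of the requests of an isolated node.
\end{itemize}

\emph{Step 2: clean nodes.} The \emph{simulation} of an exposed node $v$ runs the protocol at $v$ alone, with its own calls and tie-breaking orders. Its input is one copy of the rumor in round $a_v$ (the source starts informed), and one request for each call to $v$ newly revealed at its exposure. Call $v$ \emph{clean} if neither it nor any of its children is ever hit. We claim that, up to round $\sigma'$, a clean node behaves as in its simulation, and each copy of the rumor it sends is the first copy sent to one of its children.

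Every copy travels along a call, either as a push or as the answer to a request, and each call carries at most one copy. For a copy sent in round $t\le\sigma'$, this call is revealed by the end of stage $t-1$. A node with $a_w=t$ is still unexposed at that time. If it is never hit, its only revealed call is the one joining it to its parent, so its first copy travels along that call.

Now let $v$ be clean. The calls involving $v$ are one with each child and, unless $v$ is the source, one with its parent. The latter brings $v$ exactly one message, the rumor in round $a_v$. A child can get its first copy only along its call with $v$. Therefore a child that calls $v$ is uninformed at that time and does send a request. Also, no child sends the rumor to $v$, as this would be a second copy along the same call. For the same reason $v$ sends no copy to its parent. This proves the claim.

\emph{Step 3: counting.} A node is \emph{fresh} if it is not hit in any stage before $a_v$. Let $A_i(a)$ be the set of fresh nodes $v\in V_i$ with $a_v=a$, and let $x_i(a)=|A_i(a)|$. Each estimate in this step fails with probability $O(n^{-10})$, so we may assume that all of them hold.

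By (i), for each $k$, only $O(kh^{-8}+L)$ of the first $k$ exposures contain a collision. Each exposure hits $O(h)$ nodes. So the number of nodes reached before round $t$ that are not fresh is
\begin{equation}\label{eq:stale}
O(h^{-7}m(t-1)+hL).
\end{equation}

Fix $A=A_i(a)$, which is known at the start of stage $a$. The members of $A$ and their children number $O(h|A|)$, and none has been hit at that time. By (i), the exposure of one of these nodes hits one of them with probability $O(h^{-8})$. Any other later exposure does so with probability $O(h^2|A|/n)$. These conditional probabilities sum to $O(h^{-7}|A|)$. A hit affects only whether the hit node and its parent are clean. Hence the number of members of $A$ that are not clean is
\begin{equation}\label{eq:unclean}
O(h^{-6}|A|+hL).
\end{equation}

Fix also $j$ and $t\in(a,h]$. If $v\in A$ is hit before its exposure, put $\xi_v=K_{ij}(a,t)$. Otherwise let $\xi_v$ indicate that the simulation of $v$ sends the rumor to class $j$ in round $t$. In the second case $\chi_v(t)$ is unrevealed before the exposure, because the call joining $v$ to its parent belongs to a round at most $a$. By (ii), the conditional mean of $\xi_v$ is always $K_{ij}(a,t)+O(h^{-8})$. Azuma's inequality gives
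\begin{equation}\label{eq:azuma}
\Bigl|\sum_{v\in A}\xi_v-|A|K_{ij}(a,t)\Bigr|=O\bigl(h^{-8}|A|+\sqrt{|A|L}\bigr)=O(h^{-5}|A|+h^5L).
\end{equation}

Let $t\le\sigma'$. By Step 2, \eqref{eq:unclean} and \eqref{eq:azuma}, the clean members of $A$ reach
\[
|A|K_{ij}(a,t)+O(h^{-5}|A|+h^5L)
\]
nodes of $V_j$ in round $t$. These nodes are fresh, and different senders reach different nodes. Every sender that is not clean reaches at most one node in round $t$. Summing over the at most $qh$ sets $A$ and using \eqref{eq:stale} and \eqref{eq:unclean} proves \eqref{eq:upper}. Since each set $A$ contributes a nonnegative number, we also get
\begin{equation}\label{eq:prelower}
x_j(t)\ge\sum_i\sum_{0\le a<t}x_i(a)\bigl(K_{ij}(a,t)-h^{-4}\bigr)^+-h^8.
\end{equation}

\emph{Step 4: the first nodes.} Let $h=\lceil L^2\rceil$, $s=\lceil L^{2/3}\rceil$ and $t_1=\lfloor L^{3/4}\rfloor$. As $m(t_1)\le2^{t_1}=n^{o(1)}$, we have $\sigma'>t_1$, and only $n^{o(1)}$ nodes are seen up to stage $t_1$. By (i), these stages contain no collision with probability $1-n^{-1+o(1)}$. Then all nodes reached by round $t_1$ are fresh. Step 2, applied to the exploration cut after stage $t_1$, shows that they follow their simulations up to round $t_1$.

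For such a node $v$ put $s_v=\max\{a_v,s\}$. With conditional probability $1-e^{-\Omega(s)}$, its exposure reveals at least $cs$ calls to $v$ in rounds $(s_v,2s_v]$, and at most $Cs_v$ in rounds $[1,2s_v]$. W.h.p.\ this holds for all such nodes in the first $40$ generations of descendants of the source, including the source, since there are $O(h^{40})$ of them. Each of them reaches at least $cs$ children by round $(C+3)s_v$, provided that this is at most $t_1$. By induction on the generation, at least $(cs)^{40}\ge h^{13}$ nodes are reached by round $(C+3)^{40}s=o(t_1)$.

Thus $x_i(a)\ge h^{12}$ for some $i$ and some $1\le a=O(s)$. Apply \eqref{eq:prelower} and Lemma~\ref{lem:kernel}(a) along a walk in $H$ of bounded positive length from $i$ to any class $j$. Each step loses a constant factor in the count and requires a constant factor more time. This gives $x_j(t_1)\ge h^{11}$ for every $j$. For $t\ge L$, the terms with $a=t_1$ in \eqref{eq:prelower} therefore total at least $ch^{11}\ge h^8+1$. This proves \eqref{eq:lower}.
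\end{proof}

We use \eqref{eq:upper} through the following comparison.

\begin{lemma}\label{lem:compare}
Fix a nondecreasing function $\varphi\ge0$ and exponents $p_1,\dots,p_q\in[0,2]$. Put
\[
\Psi_{ij}(t)=\sum_{0\le a<t}K_{ij}(a,t)\,e^{\varphi(a)-\varphi(t)}.
\]
Suppose that $\limsup_{t\to\infty}\sum_it^{p_i-p_j}\Psi_{ij}(t)<1$ for every $j$. Then w.h.p.\ either $\sigma>h$ or $\varphi(\sigma)\ge L-23\sqrt L$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:upper}. We show by induction that $y_j(t)\le f_j(t):=h^9(t+1)^{p_j}e^{\varphi(t)}$ for $t\le\sigma'$. Up to any constant $t_0$ this follows from $y_j(t)\le2^t$. If $t_0$ is large enough, there is a constant $\delta>0$ such that, for $t>t_0$, the right side of \eqref{eq:upper} is at most
\[
h^8+\bigl(1-\delta+qh^{-4}(h+1)^3\bigr)f_j(t)\le f_j(t).
\]
If $\sigma\le h$, it follows that $n/h^{10}<m(\sigma)\le h^{13}e^{\varphi(\sigma)}$. Finally, $\ln h\le\sqrt L$.
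\end{proof}

\subsection{The last nodes}

\begin{lemma}\label{lem:finish}
Fix an integer $C_1\ge1$ and put $\Lambda=2C_1+2$. There are constants $C_0\in\mathbb N$ and $c>0$ such that, for any integers $s\ge0$ and $\ell\ge C_0L$, the following holds with probability at least $1-e^{-c\ell}$. Let $k=C_0$ if $m(s)\ge n/L^{21}$, and $k=\lceil C_0\sqrt L\rceil$ otherwise. If
\begin{equation}\label{eq:bufferbound}
B_v(t)\le C_1(\ell+t-s)\quad\text{for all $v$ and all }s\le t\le s+\Lambda^k\ell,
\end{equation}
then $T\le s+\Lambda^k\ell$.
\end{lemma}

\begin{proof}
Put $\ell_r=\Lambda^r\ell$ and $s_r=s+\ell_r-\ell$. Phase $r$ consists of the rounds $(s_r,s_{r+1}]$, and its \emph{window} is its first $\ell_r$ rounds. Suppose that during the window $w$ calls a node reached by round $s_r$. Then either $w$ is already informed, or its request will be answered when it is read. Under \eqref{eq:bufferbound}, $w$ is reached by round $s_r+\ell_r+2C_1\ell_r=s_{r+1}$.

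Let $V_i$ be a class with the largest number $n_r$ of reached nodes after round $s_r$, and let $j\sim i$. Given the history up to that round, each node of $V_j$ independently is one of these $n_r$ nodes, or calls one during the window, with probability at least $1-e^{-n_r\ell_r/n}$. So at least $c\min\{n_r\ell_r,n\}$ nodes do so, except with probability $e^{-\Omega(\ell)}$. For $n_r\ell_r\le4n$ this is the Chernoff bound. Otherwise, half of $V_j$ fails with probability at most $2^{|V_j|}e^{-n_r\ell_r|V_j|/(2n)}$, which is also $e^{-\Omega(\ell)}$.

Choose $C_0$ so that $c\ell\ge L$. Outside the exceptional events, and under \eqref{eq:bufferbound},
\[
n_r\ge\min\bigl\{n_0L^r\Lambda^{r(r-1)/2},\,cn\bigr\}.
\]
Thus some class has $cn$ reached nodes after $O(\sqrt L)$ phases, and after $22$ phases if $m(s)\ge n/L^{21}$. Once a class has $cn$ reached nodes, the next phase reaches all nodes of all adjacent classes, except with probability $ne^{-\Omega(\ell)}$. So $q+1$ further phases reach every node, and one more informs every node. A union bound over the phases completes the proof.
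\end{proof}

\begin{corollary}\label{cor:finish}
On a block graph, $T\le e^{O(\sqrt L)}$ w.h.p., and $\E T^2\le e^{O(\sqrt L)}$. Moreover, if $h=\lceil L^2\rceil$ and $\ell\ge L$ is deterministic, then w.h.p.\ $\sigma\le\ell$ implies $T=O(\ell)$.
\end{corollary}

\begin{proof}
By \eqref{eq:BQR}, $B_v(t)$ is at most $t$ plus the number of calls to $v$ up to round $t$. So there is a constant $C_1$ such that, for $\ell\ge L$, we have $B_v(t)\le C_1t$ for all $v$ and all $t\ge\ell$ with probability at least $1-e^{-\ell}$. Lemma~\ref{lem:finish} with $s=\ell$ gives $\P(T>\ell e^{C\sqrt L})\le2e^{-c\ell}$ for every integer $\ell\ge C_0L$. This proves the first two claims. For the last, apply the lemma with both parameters equal to $\lceil C_0\ell\rceil$, noting that $n/h^{10}\ge n/L^{21}$.
\end{proof}

By the Cauchy--Schwarz inequality, an event of probability $O(\exp(-L^{3/5}))$ contributes $o(1)$ to $\E T$. It therefore suffices to prove the bounds of the next section w.h.p.

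\section{Complete graphs and block graphs: the spreading time}\label{sec:times}

Unless stated otherwise, $h=\lceil L^2\rceil$. We first estimate $\Psi_{ij}$ for $\varphi(t)=\beta t^\theta$, where $\beta>0$ and $\theta\in\{3/4,5/6\}$. Put $\lambda=\varphi'(t)=\beta\theta t^{\theta-1}$. By concavity, $\varphi(t)-\varphi(t-g)\ge\lambda g$. The total of the terms with $g=t-a>t^{0.3}$ therefore decays faster than any power of $t$. In the other terms $a/t\to1$. Since $\sum_{g\ge1}e^{-\lambda g}\sim\lambda^{-1}$ and $\sum_{g\ge1}ge^{-\lambda g}\sim\lambda^{-2}$, Lemma~\ref{lem:kernel} and $K_{ij}\le1$ give, as $t\to\infty$,
\begin{equation}\label{eq:psi}
\Psi_{ij}(t)\le(1+o(1))\cdot
\begin{cases}
\lambda^{-1}&\text{if $i$ is light,}\\
\sqrt{2/(\pi t)}\,\lambda^{-2}&\text{if $i$ is critical,}\\
t^{-1}&\text{if $i$ is heavy.}
\end{cases}
\end{equation}

\subsection{The complete graph}

\begin{theorem}\label{thm:complete}
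Let $\kappa=(81\pi/512)^{1/3}$. For \pull and for \pp on $K_n$, in the model of Section~\ref{sec:model}, and for every fixed $\varepsilon>0$, w.h.p.
\[
(\kappa-\varepsilon)(\ln n)^{4/3}\le T\le(\kappa+\varepsilon)(\ln n)^{4/3}.
\]
Moreover, $\E T=(\kappa+o(1))(\ln n)^{4/3}$.
\end{theorem}

\begin{proof}
There is one class, which is critical and has $\mu_1=1$, so we omit class indices. Put
\[
\beta_*=\tfrac43(2/\pi)^{1/4},\qquad t_*=(L/\beta_*)^{4/3}=\kappa L^{4/3}.
\]
For $\varphi(t)=\beta t^{3/4}$ we have $\sqrt{2/(\pi t)}\,\lambda^{-2}=(\beta_*/\beta)^2$.

If $\beta>\beta_*$, then Lemma~\ref{lem:compare} applies by \eqref{eq:psi}. Taking $\beta$ close to $\beta_*$ shows that w.h.p.\ $T\ge\sigma\ge(1-\varepsilon)t_*$.

Now let $\beta<\beta_*$ and assume \eqref{eq:lower}. We claim that $x(t)\ge e^{\varphi(t)-\varphi(2L)}$ for $L\le t\le\sigma'$. For $t\le2L$ this holds because $x(t)\ge1$. For larger $t$, keep in \eqref{eq:lower} the terms with $g=t-a\le t^{0.3}$. They satisfy $a\ge L$, $g\le a^{1/3}$ and $\varphi(t)-\varphi(a)=\lambda g+o(1)$. By induction and Lemma~\ref{lem:kernel}(b),
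\[
\frac{x(t)}{e^{\varphi(t)-\varphi(2L)}}
\ge(1-o(1))\sqrt{\frac2{\pi t}}\sum_{1\le g\le t^{0.3}}(g-C)^+e^{-\lambda g}-o(1)
=\Bigl(\frac{\beta_*}{\beta}\Bigr)^2-o(1)>1.
\]
This proves the claim. As $x(t)\le n$, we get $\varphi(\sigma')\le L+\varphi(2L)=(1+o(1))L$. In particular $\sigma'=\sigma$. Taking $\beta$ close to $\beta_*$ shows that w.h.p.\ $\sigma\le(1+\varepsilon)t_*$.

It remains to bound the buffers after round $\sigma$. By \eqref{eq:max}, Bernstein's inequality and a union bound, $Q_v(t)\le L^{5/4}$ for all $v$ and all $t\le2t_*$, except with probability $O(nt_*^2)\exp(-cL^{7/6})$.

A request sent in round $r$ is answered only if its recipient is reached by round $r$. The set of such nodes is determined by the earlier rounds and the calls of the informed nodes in round $r$. Given these, if $r<\sigma$, the request of an uninformed node $v$ goes to this set with probability at most $2h^{-10}$. The probability that this happens at least $L$ times in the first $h$ rounds is at most $(2h^{-9})^L$. So w.h.p.\ $R_v(t)\le L+(t-\sigma)^+$ for all $v$ and $t\le h$.

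Take $s=\lceil(1+\varepsilon)t_*\rceil$ and $\ell=\lceil3\varepsilon t_*\rceil$. By \eqref{eq:BQR}, w.h.p.
\[
B_v(t)\le L^{5/4}+L+t-(1-\varepsilon)t_*\le\ell+t-s\qquad(s\le t\le2t_*),
\]
and $m(s)\ge n/L^{21}$. For small $\varepsilon$ we have $s+4^{C_0}\ell\le2t_*$, so Lemma~\ref{lem:finish} with $C_1=1$ gives $T\le(1+O(\varepsilon))t_*$ w.h.p. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{The four spreading times}

\begin{theorem}\label{thm:block}
Consider \pull or \pp on a block graph with $H$ and $\alpha_1,\dots,\alpha_q$ fixed, in the model of Section~\ref{sec:model}. Count a loop as an edge with equal ends. For every source, w.h.p.\ and in expectation, $T$ is given by the first of the following cases that applies.
\begin{enumerate}
\item Some edge of $H$ has two light ends: $T=\Theta(\log n)$.
\item Some edge has a light end and a critical end: $T=\Theta(\log^{6/5}n)$.
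\item Some edge has two critical ends: $T=\Theta(\log^{4/3}n)$.
\item Every edge has a heavy end: $T=\exp(\Theta(\sqrt{\log n}))$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Case 4 is covered by Corollary~\ref{cor:finish}. In cases 1, 2 and 3 let $\theta=1$, $5/6$ and $3/4$ respectively, and let $ij$ be an edge of the stated kind. For constants $C_2,C_3\ge1$ put
\[
\ell=2\lceil C_3L^{1/\theta}\rceil,\qquad g=\lceil C_2\ell^{1-\theta}\rceil.
\]
Assume \eqref{eq:lower}, and suppose that $\sigma\ge\ell$. For $\ell/2\le s\le\ell$ let $u_i(s)=\min_{s\le t\le\ell}x_i(t)\ge1$, and define $u_j$ likewise. Keep only the terms with $t-g\le a<t$ in \eqref{eq:lower}. For $C_2\ge2$ and large $n$, Lemma~\ref{lem:kernel} gives
\[
u_j(s+g)\ge\rho_iu_i(s)\quad\text{and}\quad u_i(s+g)\ge\rho_ju_j(s)\qquad(\ell/2\le s\le\ell-g),
\]
where $\rho=cg$ for a light class and $\rho=cg^2/\sqrt\ell$ for a critical class. The constant $c$ does not depend on $C_2$ or $C_3$.

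In each of the three cases $\rho_i\rho_j\ge c^2C_2^2$, and we choose $C_2$ so that this is at least $3$. Then $n\ge u_i(\ell)\ge3^{\lfloor\ell/(4g)\rfloor}$. Since $\ell/(4g)\ge C_3^\theta L/(8C_2)$, this is impossible for large $C_3$. Hence w.h.p.\ $\sigma<\ell$, and Corollary~\ref{cor:finish} gives $T=O(L^{1/\theta})$.

\emph{Lower bounds.} Case 1 follows from $m(t)\le2^t$. In the other cases we apply Lemma~\ref{lem:compare} with a large constant $\beta$.

In case 2 take $\varphi(t)=\beta t^{5/6}$, with $p_i=0$ for light classes and $p_i=1/6$ for the others. A light class has no light neighbor. So by \eqref{eq:psi}, the upper limit of $t^{p_i-p_j}\Psi_{ij}(t)$ is $O(1/\beta)$ for light $i$, $O(1/\beta^2)$ for critical $i$, and zero for heavy $i$. The lemma gives $\sigma=\Omega(L^{6/5})$.

In case 3 take $\varphi(t)=\beta t^{3/4}$, with $p_i=1/4$ for heavy classes and $p_i=0$ for the others. All neighbors of a light class are now heavy, so the same three estimates hold. Hence $\sigma=\Omega(L^{4/3})$.

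In case 4 take $h=\lfloor e^{\sqrt L}\rfloor$ and $\varphi(t)=\beta\ln^2(t+1)$, with $p_i=2$ for heavy classes and $p_i=0$ for the others. If $i$ is not heavy and $j\sim i$, then $j$ is heavy and $t^{p_i-p_j}\Psi_{ij}(t)\le1/t$. If $i$ is heavy, the terms of $\Psi_{ij}(t)$ with $t-a\le ca$ total $e^{-\Omega(t)}$ by Lemma~\ref{lem:kernel}(c). The other terms have $a<t/(1+c)$, so $\varphi(t)-\varphi(a)\ge c'\beta\ln t$ for a constant $c'>0$ and large $t$. They total at most $t^{1-c'\beta}$, which is $o(t^{-2})$ for large $\beta$. The lemma gives $\sigma\ge\exp(\Omega(\sqrt L))$.
\end{proof}

All four cases occur. The graphs $K_n$ and $K_{N,N}$ fall under case 3. The graph $K_{N,2N}$ has loads $2$ and $1/2$ and falls under case 4. Finally, let $H$ be a path on four vertices with weights $(1,2,2,z)$. The loads are
\[
\frac23,\qquad\frac12+\frac2{2+z},\qquad\frac23+\frac z2,\qquad\frac2{2+z}.
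\]
For $z=3$, $2$ and $1$ the spreading times are $\Theta(\log n)$, $\Theta(\log^{6/5}n)$ and $\exp(\Theta(\sqrt{\log n}))$ respectively.

\section{Conclusions}\label{sec:conclusions}

With unbounded FIFO buffers, neither \pull nor \pp spreads a rumor in logarithmic time on any family of regular graphs. The loads of a graph always average $1$, so spare capacity at some nodes requires overload at others. Among block graphs this imbalance is necessary for logarithmic time, which is attained exactly when some edge has spare capacity at both ends.

Theorems~\ref{thm:regular} and~\ref{thm:complete} show that $K_n$ is the fastest regular graph up to a constant factor. We do not know whether Theorem~\ref{thm:regular} holds with a leading constant of $\kappa-o(1)$ in the time bound. It would also be interesting to find the smallest degree for which a regular graph can be informed in $O(\log^{4/3}n)$ rounds, and to determine how the time on $K_n$ depends on the size of a finite buffer.

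\end{document}
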